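\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Smoothed Neural Networks Become Learnable at a Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much random noise must be added to the parameters of a worst-case neural network before it can be learned efficiently and robustly from Gaussian inputs. Consider $H$ hidden layers of width $n$, with each parameter chosen adversarially in $[-\eta,\eta]$ and then perturbed by a standard Gaussian. We prove that the threshold is $\eta=n^{-(H-1)/(2H)}$ at every fixed depth. A polynomial factor below it, the classifier computed by the network can be learned to any constant accuracy in polynomial time, under arbitrary label noise. A polynomial factor above it, even weak learning with a vanishing fraction of wrong labels is as hard as worst-case lattice problems. Just above the threshold and for $H\ge2$, the logarithm of our running time is $\widetilde O(\eta^{2H}n^{H-1})$, which a statistical query lower bound matches. Both directions rest on the fact that a wide noisy layer acts as a deterministic map.
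\end{abstract}

\section{Introduction}

Neural networks are routinely learned in practice, although learning them is intractable in the worst case, even from Gaussian inputs \citep{dv21,cgkm22}. Smoothed analysis \citep{st04} is a standard way to study such a gap: an adversary chooses the network, and each parameter is then randomly perturbed. For deep networks, the two extremes have been studied. Daniely, Srebro and Vardi \citep{dsv23a} proved that a polynomially small perturbation leaves learning hard. They raised the question of large perturbations, and later gave a polynomial-time approximation scheme for the limiting case of a purely random network \citep{dsv23b}. This leaves open how much noise is needed, and how the answer depends on the width and the depth.

In this work, we answer this question for noise-tolerant learning from Gaussian inputs. Let $\eta$ be the ratio of the adversarial part of a parameter to its random part. We show that the difficulty of learning is governed by the single number
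\begin{equation}\label{eq:gain}
\Gamma=\eta^{H}n^{(H-1)/2},
\end{equation}
with a transition at $\Gamma\approx1$. Our starting point is an idea of Ziyin et al.\ \citep{ziyin22}, who showed that the predictive variance of an optimized stochastic network vanishes at large width. They copy a noisy unit many times, possibly at a vanishing amplitude, and let the next layer average the copies. We use this idea in both directions. For hardness, an adversary uses copying and averaging to amplify a faint signal until it exceeds the noise of a single neuron. For learning, we show that \emph{every} smoothed network averages in this way. Its adversarial part therefore acts through a deterministic analytic function, which can oscillate only a bounded number of times when $\Gamma$ is polynomially small.

\section{Related Works}

Efficient algorithms for smoothed networks concern one hidden layer, where tensor methods recover the weights from real-valued outputs \citep{atv21}. At larger depth, the closest positive result is that of \citep{dsv23b}. It allows any input distribution on the sphere, but no adversarial component in the weights. Our algorithm needs Gaussian inputs, and it allows an adversarial component whose spectral norm is polynomially larger than that of the noise. Bounds based on the Lipschitz constant give a running time exponential in a power of $n$ for such networks.

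The closest negative result is \citep{dsv23a}. It treats ReLU networks of depth three with exact labels, assumes local pseudorandom generators, and takes the noise polynomially smaller than the parameters. For $H\ge2$, our lower bound has noise polynomially \emph{larger} than the parameters, with the optimal exponent, and it covers the common activations. It uses a vanishing amount of label noise, so it does not subsume \citep{dsv23a}. Random networks are also hard to learn if the input distribution is chosen after the weights \citep{dv20}, which our setting excludes. Soltanalian \citep{sol26} proves smoothed hardness at a fixed noise level for the different task of exact verification.

Several of our tools are borrowed. Redundancy against noise goes back to von Neumann \citep{vn56}, and Boodaghians et al.\ \citep{bbhr20} used replication to prove smoothed hardness of Nash equilibria. Our deterministic recursion extends the variance recursion for random networks \citep{poole16} to weights with nonzero means, as is done for random plus low-rank networks in \citep{mo18}. The step from noise sensitivity to learning follows \citep{kkms08,kos08}, and counting zeros along a random circle is due to Kane \citep{kane11}. Periodic ridge functions were used for statistical query and gradient lower bounds in \citep{svwx17,shamir18}, and for lattice-based hardness in \citep{szb21,lzz24}. What is new here is the threshold itself, together with the matching construction and approximation bound.

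\section{Main Result}

For $v\in\R^n$, we write $|v|$ for the Euclidean norm and $\|v\|=|v|/\sqrt n$ for the normalized one. The constants $C,c>0$ may change from line to line. They depend only on the depth, the activation and the exponent $\delta$ used below. All statements are for sufficiently large $n$, and algorithms use real arithmetic.

\subsection{Problem Setting}

The positive results need only one condition on the activation.

\begin{assumption}\label{as:lip}
(\textit{Lipschitz activation.}) The function $\phi:\R\to\R$ is Lipschitz.
\end{assumption}

\begin{definition}
(\textit{Smoothed network.}) Fix $H\ge1$. For $x\in\R^n$, let $h^0=x$ and
\begin{equation}
z^\ell=\tfrac1{\sqrt n}W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\phi(z^\ell),\qquad f(x)=z^{H+1}.
\end{equation}
Layers $1,\dots,H$ have $n$ neurons, and layer $H+1$ has one. The vector of all weights and biases is $\mu+\xi$. An adversary first chooses $\mu$ with $\|\mu\|_\infty\le\eta$, and then $\xi\sim\mathcal N(0,I)$ is drawn.
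\end{definition}

This is the perturbation model of \citep{dsv23a}, applied in the parametrization customary for wide networks. At $\eta=0$ it is the usual random initialization.

\begin{definition}
(\textit{Learning problem.}) An instance consists of $\mu$ and, for each $\xi$, a law of $(x,y)\in\R^n\times\{\pm1\}$ with $x\sim\mathcal N(0,I_n)$. The learner sees independent examples, knows neither $\mu$ nor $\xi$, and returns an efficiently computable hypothesis $g$. We write
\[
\OPT=\Pr[y\ne\sign f(x)],\qquad \err=\Pr[y\ne g(x)],
\]
where the probabilities include $\xi$, the sample and the randomness of the learner.
\end{definition}

Noiseless learning is the special case $\OPT=0$.

\textbf{Notation Summary}. We set $\rho=\log n$ and $K=\eta\sqrt n$. The adversarial part of layer $\ell$ consists of $\Delta^\ell=\E W^\ell/\sqrt n$ and $\bar b^\ell=\E b^\ell$. Each row of $\Delta^\ell$ has Euclidean norm at most $\eta$ and $\ell_1$ norm at most $K$. A Gaussian input thus moves the mean of a first-layer neuron by about $\eta$, and each later layer can multiply this displacement by $K$. The displacement available in the last hidden layer is
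\[
\Gamma=\eta K^{H-1}=K^H/\sqrt n,
\]
which is the quantity in Eq.~\eqref{eq:gain}.

\subsection{Learning below the Threshold}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:lip} hold, and fix $\delta>0$ and $\varepsilon\in(0,1)$. Polynomial regression achieves $\err\le\OPT+\varepsilon$ on every instance, with time and sample size at most
\begin{enumerate}
\item[(a)] $n^{C/\varepsilon^4}$, if $\Gamma\le n^{-\delta}$;
\item[(b)] $\exp(C\,\Gamma^2\log^5 n/\varepsilon^4)$, if $H\ge2$ and $1\le\Gamma\le n^{1/(8H)}$.
\end{enumerate}
\end{theorem}

\textit{Proof Sketch}. The complete argument is in Section~\ref{app:upper}. It suffices to show that $\sign f$ rarely changes when $x$ is rotated slightly towards an independent Gaussian vector. Given the earlier layers, a layer of preactivations is Gaussian, so it is described by a mean vector and a noise level. Averaging over the neurons makes this description evolve almost deterministically. The deterministic evolution involves $\phi$ only through Gaussian convolutions, and so it is analytic even when $\phi$ is not. Along a random circle of inputs, it extends to a complex strip of width about $\log(1+1/(\rho\Gamma))$. In case (a) this width is of order $\log n$, so the deterministic output is close to a trigonometric polynomial of constant degree. Such a polynomial crosses each level a bounded number of times. $\square$

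\begin{remark}
The theorem is not a perturbation bound around a random network. In case (a), the matrices $\Delta^\ell$ can have spectral norm $K$ close to $n^{1/(2H)}$, while the normalized noise matrices have norm about $2$. The adversary can move the output by about $K\Gamma$, which may be polynomially larger than the output noise. It can therefore dictate the labels, but only through a function of low degree.
\end{remark}

\subsection{Application to Regression}

The same analysis applies to real-valued outputs with the square loss, the criterion used in \citep{dsv23a}. The proof is in Section~\ref{app:reg}.

\begin{corollary}\label{cor:reg}
Let Assumption~\ref{as:lip} hold, let $\Gamma\le n^{-\delta}$, and fix $\varepsilon\in(0,1)$. For every $\mu$, from Gaussian examples $(x,f(x))$ one can compute in time $n^{C/\varepsilon}$ a polynomial $g$ with $\E(g(x)-f(x))^2\le\varepsilon$.
\end{corollary}

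\subsection{Hardness above the Threshold}

For the lower bound, the activation must transmit small signals and must not be affine.

\begin{assumption}\label{as:nonlin}
(\textit{Nondegenerate activation.}) We have $\phi(t)\ge\phi(-t)$ for all $t\ge0$, with strict inequality somewhere. The distributional derivative $\phi''$ is a nonzero signed measure with $\int(1+|t|)\,|\phi''|(dt)<\infty$.
\end{assumption}

ReLU, leaky ReLU, tanh, the logistic function, softplus, GELU and Swish all qualify. Our computational assumption is the hardness of continuous learning with errors (CLWE).

\begin{assumption}\label{as:clwe}
(\textit{CLWE.}) Let $v$ be a hidden uniform unit vector in $\R^N$. Consider independent samples $(a,z)$ with $a\sim\mathcal N(0,I_N)$. In the planted case, $z=\sqrt{8\pi N}\,v\cdot a+e \bmod 2\pi$, with independent $e\sim\mathcal N(0,N^{-2})$. In the null case, $z$ is uniform and independent of $a$. No polynomial-time algorithm distinguishes the two cases with constant advantage.
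\end{assumption}

Bruna et al.\ \citep{brst21} prove that this holds unless GapSVP and SIVP have polynomial-time quantum algorithms with polynomial approximation factors. In their normalization, our parameters are $\gamma=2\sqrt N$ and $\beta=1/(\sqrt{2\pi}N)$.

We also give an unconditional bound for statistical query learners. Such a learner submits functions $q(x,y)\in[-1,1]$ and receives their expectations up to an additive tolerance.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:lip} and~\ref{as:nonlin} hold, and fix $\delta>0$. There are constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\Gamma\ge n^{\delta}$, then under Assumption~\ref{as:clwe} no polynomial-time learner achieves $\err\le0.49$ on all instances with $\OPT\le n^{-c}$.
\item[(b)] Let $\log^2n\le\Gamma\le n^{1/(8H)}$ and $Q=\exp(c\,\Gamma^2/\log^2n)$. Every learner that makes at most $Q$ statistical queries of tolerance $1/Q$ has $\err\ge\frac12-o(1)$ on some instance with $\OPT\le C\log n/\Gamma$.
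\end{enumerate}
\end{theorem}

\textit{Proof Sketch}. The complete argument is in Section~\ref{app:lower}. The first layer holds $\Theta(n)$ faint copies of a projection $u\cdot x$ and of a constant. Each later layer averages the copies and copies the average again, gaining a factor of order $K$. In the last hidden layer, the signal spans about $\Gamma$ noise standard deviations. Neurons with staggered thresholds then synthesize $\cos(\omega\,u\cdot x)$ for any $\omega\le c\Gamma/\log n$. The sign of this function is hard to learn. $\square$

\begin{remark}
Parts (a) of the two theorems place the threshold at $\eta=n^{-(H-1)/(2H)}$, up to an arbitrarily small power of $n$. Parts (b) agree on the exponent $\Gamma^2$ up to logarithmic factors. The algorithm tolerates any amount of label noise, whereas the lower bounds need only a vanishing amount.
\end{remark}

\section{Illustration}

The table lists the critical size of the adversarial component at several depths.

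\begin{center}
\begin{tabular}{l|cccc}
hidden layers & $1$ & $2$ & $3$ & $H$\\ \hline
critical ratio $\eta$ per parameter & $1$ & $n^{-1/4}$ & $n^{-1/3}$ & $n^{-1/2+1/(2H)}$\\
largest spectral norm $K$ at that ratio & $n^{1/2}$ & $n^{1/4}$ & $n^{1/6}$ & $n^{1/(2H)}$
\end{tabular}
\end{center}

Take two hidden ReLU layers and $\eta=n^{-1/4+s}$ with $s$ fixed. For $s<0$, learning to constant accuracy takes polynomial time. At $s=0$, quasi-polynomial time suffices. For $0<s\le1/32$, both the algorithm and the statistical query lower bound give $\exp(n^{4s+o(1)})$. Throughout this range, the law of each individual parameter is within $o(1)$ of a standard Gaussian in total variation.

\section{Discussion}

We have located the noise level at which deep networks become robustly learnable from Gaussian inputs. The averaging that removes predictive variance in \citep{ziyin22} lets an adversary gain a factor $\eta\sqrt n$ per layer, and no choice of parameters gains more. Learning stays easy until the accumulated signal reaches the noise of one neuron in the last hidden layer.

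There are two main limitations. First, the lower bounds need a vanishing fraction of the examples to be mislabeled, or deleted as in Section~\ref{app:delete}. We do not determine the threshold for algorithms that rely on perfectly clean data, and it may be higher. Second, the upper bounds use Gaussian inputs, fixed depth, and bias noise of constant variance. The last condition keeps the noise level of each layer bounded below. Other input laws and other scalings of the biases may have different thresholds.

\begin{thebibliography}{99}
\bibitem{atv21} P.~Awasthi, A.~Tang, A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.
\bibitem{bbhr20} S.~Boodaghians, J.~Brakensiek, S.~Hopkins, A.~Rubinstein. Smoothed complexity of 2-player Nash equilibria. FOCS, 2020.
\bibitem{brst21} J.~Bruna, O.~Regev, M.~J.~Song, Y.~Tang. Continuous LWE. STOC, 2021.
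\bibitem{cgkm22} S.~Chen, A.~Gollakota, A.~Klivans, R.~Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.
\bibitem{dsv23a} A.~Daniely, N.~Srebro, G.~Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023. arXiv:2302.07426.
\bibitem{dsv23b} A.~Daniely, N.~Srebro, G.~Vardi. Most neural networks are almost learnable. NeurIPS, 2023. arXiv:2305.16508.
\bibitem{dv20} A.~Daniely, G.~Vardi. Hardness of learning neural networks with natural weights. NeurIPS, 2020.
\bibitem{dv21} A.~Daniely, G.~Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
\bibitem{kkms08} A.~Kalai, A.~Klivans, Y.~Mansour, R.~Servedio. Agnostically learning halfspaces. SIAM Journal on Computing, 2008.
\bibitem{kane11} D.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. Computational Complexity, 2011.
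\bibitem{kos08} A.~Klivans, R.~O'Donnell, R.~Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
\bibitem{lzz24} S.~Li, I.~Zadik, M.~Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.
\bibitem{mo18} F.~Mastrogiuseppe, S.~Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. Neuron, 2018.
\bibitem{poole16} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{shamir18} O.~Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.
\bibitem{sol26} M.~Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
\bibitem{svwx17} L.~Song, S.~Vempala, J.~Wilmes, B.~Xie. On the complexity of learning neural networks. NeurIPS, 2017.
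\bibitem{szb21} M.~J.~Song, I.~Zadik, J.~Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
\bibitem{st04} D.~Spielman, S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM, 2004.
\bibitem{vn56} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.
\bibitem{ziyin22} L.~Ziyin, H.~Zhang, X.~Meng, Y.~Lu, E.~Xing, M.~Ueda. Stochastic neural networks with infinite width are deterministic. arXiv:2201.12724, 2022.
\end{thebibliography}

\clearpage
\appendix

\section{Proofs and Extensions}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in $\mu$. Polynomially many such events hold simultaneously w.o.p. We write $Z$ for a standard Gaussian scalar or vector, and $\Phi$ for the standard normal distribution function.

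\subsection{A Wide Noisy Layer as a Deterministic Map}

For an input $x$, put
\[
M^\ell=\Delta^\ell h^{\ell-1}+\bar b^\ell,\qquad S_\ell=(1+\|h^{\ell-1}\|^2)^{1/2}.
\]
Conditionally on $x$ and the parameters of the earlier layers, $z^\ell=M^\ell+S_\ell Z$.

A \emph{state} is a pair $(m,\sigma)$ of a vector and a scalar. It is \emph{real} if $m$ is real and $\sigma\ge1$. The distance between two states is $\max(\|m-m'\|_\infty,|\sigma-\sigma'|)$. For scalar $m$, let
\[
\psi(m,\sigma)=\E\,\phi(m+\sigma Z),\qquad \chi(m,\sigma)=\E\,\phi(m+\sigma Z)^2 .
\]
Applying $\psi$ coordinatewise, define for $1\le\ell\le H$
\begin{equation}
T_\ell(m,\sigma)=\Big(\Delta^{\ell+1}\psi(m,\sigma)+\bar b^{\ell+1},\ \big(1+\tfrac1n\textstyle\sum_j\chi(m_j,\sigma)\big)^{1/2}\Big).
\end{equation}

\begin{lemma}\label{lem:layer}
Under Assumption~\ref{as:lip}, there is a constant $c_0>0$ such that the following hold.
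\begin{enumerate}
\item[(i)] If two real states are at distance $d$, their images under $T_\ell$ differ by at most $CKd$ in each coordinate of the vector, and by at most $Cd$ in the scalar.
\item[(ii)] $T_\ell$ extends holomorphically to the complex states at distance less than $c_0$ from a real state. The bounds in (i) hold between a real state and a complex state at distance $d<c_0$.
\item[(iii)] W.o.p., $(M^{\ell+1},S_{\ell+1})$ differs from $T_\ell(M^\ell,S_\ell)$ by at most $C\rho\eta S_\ell$ in each coordinate of the vector, and by at most $C\rho S_\ell/\sqrt n$ in the scalar.
\end{enumerate}
\end{lemma}

\textit{Proof}. (i) The variables $\phi(m_j+\sigma Z)$ and $\phi(m'_j+\sigma'Z)$ are within $Cd$ in $L^2$. The first bound follows because the rows of $\Delta^{\ell+1}$ have $\ell_1$ norm at most $K$. The second is the triangle inequality in $L^2$.

(ii) For $G\in\{\phi,\phi^2\}$, the integral
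\[
I_G(m',\sigma')=\int G(t)\,\frac{e^{-(t-m')^2/(2\sigma'^2)}}{\sqrt{2\pi}\,\sigma'}\,dt
\]
is holomorphic for $m'\in\mathbb C$ and $|\arg\sigma'|<\pi/4$. It extends $\psi$ and $\chi$ respectively. Fix a real scalar $m$ and $\sigma\ge1$, and write $m'=m+\sigma a$ and $\sigma'=\sigma(1+b)$ with complex $|a|,|b|\le1/10$. Then
\[
I_G(m',\sigma')=\E[G(m+\sigma Z)L(Z)],\qquad L(t)=\frac1{1+b}\exp\Big(\frac{t^2}2-\frac{(t-a)^2}{2(1+b)^2}\Big).
\]
We have $\E L=1$ by analytic continuation. Also $\E|L|^2\le C$, because $\operatorname{Re}(1+b)^{-2}\ge3/4$. By Cauchy--Schwarz,
\[
|I_G(m',\sigma')-I_G(m,\sigma)|\le C\,\mathrm{Var}[G(m+\sigma Z)]^{1/2}.
\]
The Gaussian Poincar\'e inequality bounds the right side by $C\sigma$ for $G=\phi$, and by $C\sigma\chi(m,\sigma)^{1/2}$ for $G=\phi^2$. The Schwarz lemma, applied on the complex line through $0$ and $(a,b)$, multiplies these bounds by $10\max(|a|,|b|)\le10d/\sigma$. Hence, for $d\le1/10$,
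\[
|\psi(m',\sigma')-\psi(m,\sigma)|\le Cd,\qquad |\chi(m',\sigma')-\chi(m,\sigma)|\le Cd\,\chi(m,\sigma)^{1/2}.
\]
The first inequality gives the bound on the vector. For the scalar, let $v\ge1$ and $v'$ be the two radicands in $T_\ell$. The second inequality and Jensen's inequality give $|v'-v|\le Cd\sqrt v$. For small $c_0$ this forces $\operatorname{Re}v'>0$. The principal square root is then holomorphic, and $|\sqrt{v'}-\sqrt v|\le|v'-v|/\sqrt v\le Cd$.

(iii) Condition on $x$ and the earlier layers. As a function of $Z$, each coordinate of $M^{\ell+1}$ is $C\eta S_\ell$-Lipschitz, and its mean is the corresponding coordinate of $T_\ell(M^\ell,S_\ell)$. The variable $S_{\ell+1}$ is $CS_\ell/\sqrt n$-Lipschitz, and its root mean square is the scalar part of $T_\ell(M^\ell,S_\ell)$. By Poincar\'e's inequality, its mean and its root mean square differ by at most $CS_\ell/\sqrt n$. Gaussian concentration finishes the proof. $\square$

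\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Increasing $\eta$ only enlarges the set of instances, so we may assume $\delta\le1/2$ and $\eta\ge n^{-1/2}$. In both cases of the theorem we also have $\eta\le1$. Thus $1\le K\le\sqrt n$.

Let $x,\tilde x$ be independent standard Gaussian vectors, and let $x_\theta=x\cos\theta+\tilde x\sin\theta$. The following event holds w.o.p.:
\begin{equation}\label{eq:good}
\|\Delta^1x\|_\infty,\ \|\Delta^1\tilde x\|_\infty\le\rho\eta,\qquad
\big|\|x\|^2-1\big|,\ \big|\|\tilde x\|^2-1\big|,\ \frac{|x\cdot\tilde x|}n\le\frac{\rho}{\sqrt n}.
\end{equation}

For a vector $\zeta$, define the \emph{deterministic network with offset $\zeta$} by
\[
(m^1,\sigma_1)=(M^1,S_1),\qquad (m^2,\sigma_2)=T_1(m^1,\sigma_1)+(\zeta,0),
\]
and $(m^{\ell+1},\sigma_{\ell+1})=T_\ell(m^\ell,\sigma_\ell)$ for $2\le\ell\le H$. For fixed $\zeta$, these are functions of the input alone. Put $p_\zeta=\Phi(m^{H+1}/\sigma_{H+1})$. The offset will absorb the fluctuation of the first layer, the only one that is not negligible when $\Gamma\ge1$.

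For a small constant $c_1$ and a large constant $C_1$, set
\[
\tau=\tfrac12\log\Big(1+\frac{c_1}{\rho\Gamma}\Big),\qquad D=\Big\lceil\frac{C_1\rho}\tau\Big\rceil .
\]

\begin{lemma}\label{lem:circle}
Fix $\zeta$ with $\|\zeta\|_\infty\le n$. On the event \eqref{eq:good}, each of $m^{H+1}(x_\theta)$ and $m^{H+1}(x_\theta)/\sigma_{H+1}(x_\theta)$ is uniformly within $1/n$ of a real trigonometric polynomial in $\theta$ of degree at most $D$. Consequently, for $\theta>0$,
\[
\E|p_\zeta(x)-p_\zeta(x_\theta)|\le D\theta/\pi+C/n .
\]
\end{lemma}

\textit{Proof}. The first state at the input $x_\theta$ is given by
\begin{equation}\label{eq:first}
\begin{aligned}
m^1&=\Delta^1x\cos\theta+\Delta^1\tilde x\sin\theta+\bar b^1,\\
\sigma_1^2&=1+\frac{\|x\|^2+\|\tilde x\|^2}2+\frac{\|x\|^2-\|\tilde x\|^2}2\cos2\theta+\frac{x\cdot\tilde x}n\sin2\theta .
\end{aligned}
\end{equation}
Use these formulas for complex $\theta=\alpha+i\beta$ with $|\beta|\le\tau$, taking the principal root. By \eqref{eq:good} and $n^{-1/2}\le\eta$, the first state at $\theta$ is within
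\[
C\rho\eta\,(e^{2\tau}-1)=Cc_1K^{1-H}
\]
of the real first state at $\alpha$. We apply Lemma~\ref{lem:layer}(ii) repeatedly. For $\ell\le H$, the $\ell$-th states at $\theta$ and $\alpha$ are within $Cc_1K^{\ell-H}$, which is less than $c_0$ if $c_1$ is small. Thus the last state is holomorphic on a neighborhood of the strip, and $|\sigma_{H+1}|\ge1-Cc_1\ge1/2$ on the strip.

The real states are bounded by $n^C$, by Lemma~\ref{lem:layer}(i) and comparison with the state $(0,1)$. Both functions in the statement are therefore bounded by $n^C$ on the strip. They are $2\pi$-periodic, so shifting the contour bounds their $l$-th Fourier coefficients by $n^Ce^{-\tau|l|}$. The terms with $|l|>D$ contribute at most $2n^Ce^{-\tau D}/\tau$. Since $1/\tau\le n^C$, this is at most $1/n$ for large $C_1$.

The pair $(x_\alpha,x_{\alpha+\theta})$ has the same law for every $\alpha$, so
\[
\E|p_\zeta(x)-p_\zeta(x_\theta)|=\E\,\frac1{2\pi}\int_0^{2\pi}|p_\zeta(x_\alpha)-p_\zeta(x_{\alpha+\theta})|\,d\alpha .
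\]
On the event \eqref{eq:good}, we may replace $p_\zeta(x_\alpha)$ by $\Phi(P(\alpha))$ at a cost of $2/n$, where $P$ is a trigonometric polynomial of degree at most $D$. The function $P$ has at most $2D$ monotone pieces on the circle, so $\Phi\circ P$ has total variation at most $2D$. The integral for $\Phi\circ P$ is then at most $2D\theta$. $\square$

From now on, fix $\theta\in(0,1]$ and let
\[
\mathcal E=\rho^2\,\Gamma\,(\theta+\eta+1/K).
\]

\begin{lemma}\label{lem:det}
There is a random vector $\zeta$, independent of $(x,\tilde x)$, such that the following hold w.o.p.
\begin{enumerate}
\item[(i)] $\|\zeta\|_\infty\le C\rho\eta$.
\item[(ii)] At both inputs $x$ and $x_\theta$, and for all $\ell\le H+1$, the states $(M^\ell,S_\ell)$ and $(m^\ell,\sigma_\ell)$ are within $C\mathcal E$.
\item[(iii)] $\|h^H(x)-h^H(x_\theta)\|\le C(\theta+\mathcal E)$.
\end{enumerate}
\end{lemma}

\textit{Proof}. Let $Z^*=(z^1(x)-M^1(x))/S_1(x)$. Given $(x,\tilde x)$, this vector is standard Gaussian, so it is independent of $(x,\tilde x)$. Define
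\[
\zeta=\Delta^2\big(\phi(\sqrt2Z^*)-\E\phi(\sqrt2Z^*)\big).
\]
Gaussian concentration gives (i).

For (ii), condition on $(x,\tilde x)$ satisfying \eqref{eq:good}, and let $x'\in\{x,x_\theta\}$. We have $\|x-x'\|\le2\theta$, $|S_1(x)-\sqrt2|\le\rho\eta$ and $\|M^1(x')\|_\infty\le3\rho\eta$. Hence each $z^1_j(x')-\sqrt2Z^*_j$ is Gaussian, with mean and standard deviation $O(\rho\eta+\theta)$. The variables $\phi(z_j^1(x'))-\phi(\sqrt2Z_j^*)$ are thus sub-Gaussian at that scale, and they are independent over $j$. The vector $M^2(x')-m^2(x')$ is exactly $\Delta^2$ applied to their centered versions. By Hoeffding's inequality for sub-Gaussian sums, w.o.p.
\[
\|M^2(x')-m^2(x')\|_\infty\le C\rho\eta(\rho\eta+\theta).
\]
Lemma~\ref{lem:layer}(iii) also gives $|S_2-\sigma_2|\le C\rho/\sqrt n=C\rho\eta/K$. If $d_\ell$ denotes the distance in (ii), then $d_1=0$ and
\[
d_2\le C\rho^2\eta\,(\theta+\eta+1/K).
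\]

Next we bound the noise levels. Since $\|Z\|\le2$ w.o.p., we have $S_{\ell+1}\le C(\|M^\ell\|_\infty+S_\ell)$. This gives $S_2\le C\rho$. For $\ell\ge2$ we have $\|M^\ell\|_\infty\le K\|h^{\ell-1}\|+\eta\le2KS_\ell$, and so $S_\ell\le C\rho K^{\ell-2}$. Parts (i) and (iii) of Lemma~\ref{lem:layer} now give
\[
d_{\ell+1}\le CKd_\ell+C\rho^2\eta K^{\ell-2}\qquad(2\le\ell\le H).
\]
By induction, $d_\ell\le C\rho^2\eta K^{\ell-2}(\theta+\eta+1/K)$ for $2\le\ell\le H+1$. This proves (ii).

For (iii), Eq.~\eqref{eq:first} shows that the first states at $x$ and $x_\theta$ are within $C\rho\eta\theta$. By Lemma~\ref{lem:layer}(i) and part (ii),
\[
\|M^\ell(x)-M^\ell(x_\theta)\|_\infty\le C\rho\Gamma\theta+C\mathcal E\le C\mathcal E\qquad(\ell\le H).
\]
Let $r_\ell=\|h^\ell(x)-h^\ell(x_\theta)\|$. Given the earlier layers, the difference between the noise terms of layer $\ell$ at the two inputs has independent $\mathcal N(0,r_{\ell-1}^2)$ coordinates. Hence $r_\ell\le C(\mathcal E+r_{\ell-1})$ w.o.p. Since $r_0\le2\theta$, part (iii) follows. $\square$

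\begin{proposition}\label{prop:ns}
$\Pr[\sign f(x)\ne\sign f(x_\theta)]\le C(D\theta+\mathcal E+1/n)$.
\end{proposition}

\textit{Proof}. Condition on the inputs and the hidden layers. Let $a$ and $a'$ be the values of $M^{H+1}/S_{H+1}$ at $x$ and $x_\theta$. The two outputs have the signs of $a+Z_1$ and $a'+Z_2$, where $Z_1,Z_2$ are jointly Gaussian with unit variances and correlation $\cos\alpha$. Here $\alpha$ is the angle between the vectors $(h^H(x)/\sqrt n,1)$ and $(h^H(x_\theta)/\sqrt n,1)$. Both have length at least one, so $\alpha\le\frac\pi2\|h^H(x)-h^H(x_\theta)\|$.

The signs of $a+Z_1$ and $a'+Z_1$ differ with probability $|\Phi(a)-\Phi(a')|$. The signs of $a'+Z_1$ and $a'+Z_2$ differ with probability at most $\alpha/\pi$, by the circle argument of Lemma~\ref{lem:circle} with degree one.

Both partial derivatives of $\Phi(m/\sigma)$ are bounded by one in absolute value for $\sigma\ge1$. By Lemma~\ref{lem:det}, the conditional probability of disagreement is therefore, w.o.p., at most
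\[
|p_\zeta(x)-p_\zeta(x_\theta)|+C(\theta+\mathcal E).
\]
Since $\zeta$ is independent of the inputs, we can condition on it and apply Lemma~\ref{lem:circle}. $\square$

We can now finish the proof. For $G\in L^2(\mathcal N(0,I_n))$, let $V_j(G)$ be the squared norm of its Hermite component of degree $j$. Mehler's formula states that
\begin{equation}\label{eq:mehler}
\E\,G(x)G(x_\theta)=\sum_jV_j(G)\cos^j\theta .
\end{equation}
For $\theta=k^{-1/2}$ and $j>k$ we have $\cos^j\theta\le e^{-1/2}$. It follows that
\begin{equation}\label{eq:tail}
V_{>k}(G):=\sum_{j>k}V_j(G)\le2\,\E\,(G(x)-G(x_\theta))^2 .
\end{equation}

We use the guarantee for $L_1$ polynomial regression from \citep{kkms08}. With degree $k$ and time $\mathrm{poly}(n^k/\varepsilon)$, its expected error exceeds the error of any Boolean function $G$ by at most $V_{>k}(G)^{1/2}+\varepsilon/2$. Take $G=\sign f$ and average over $\xi$. By \eqref{eq:tail} and Jensen's inequality, it suffices to make the bound of Proposition~\ref{prop:ns} at most $\varepsilon^2/32$ at $\theta=k^{-1/2}$.

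In case (a), $\tau\ge\frac\delta4\log n$, so $D\le C$. Also $\mathcal E=o(1)$. The bound is $C\theta+o(1)$, and $k=\lceil C/\varepsilon^4\rceil$ suffices.

In case (b), $D\le C\rho^2\Gamma$. From $K=(\Gamma\sqrt n)^{1/H}$ and $H\ge2$ we obtain $\Gamma/K\le n^{-3/(8H)}$ and $\Gamma\eta\le n^{-5/32}$. The bound is $C\rho^2\Gamma\theta+o(1)$, and $k=\lceil C\rho^4\Gamma^2/\varepsilon^4\rceil$ suffices. $\square$

\subsection{Proof of Corollary~\ref{cor:reg}}\label{app:reg}

Let $F$ be the function $m^{H+1}$ with offset zero, and let $G=f-F$. The quantities $|f|$, $|F|$ and $\|h^H\|$ are bounded by fixed polynomials in $n$, $|x|$ and $|\xi|$. Their fourth moments are thus at most $n^C$, and events of probability $n^{-\omega(1)}$ contribute $o(1)$ to second moments.

By Lemma~\ref{lem:layer}(i), the offset of Lemma~\ref{lem:det} changes $m^{H+1}$ by at most $C\rho\Gamma=o(1)$. Hence $M^{H+1}-F=o(1)$ at both $x$ and $x_\theta$, w.o.p. The difference between the output noises at these inputs has conditional variance $\|h^H(x)-h^H(x_\theta)\|^2$. Lemma~\ref{lem:det}(iii) and \eqref{eq:tail} then give
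\[
\E_\xi V_{>k}(G)\le C/k+o(1).
\]

Let $\hat F_l$ be the Fourier coefficients of $\theta\mapsto F(x_\theta)$. Lemma~\ref{lem:circle} gives $\E\sum_{|l|>D}|\hat F_l|^2=o(1)$ with $D\le C$. Let $X_j$ be a sum of $j$ independent uniform signs, so that $\cos^j\theta=\E e^{i\theta X_j}$. By \eqref{eq:mehler} and stationarity in $\theta$,
\[
\E|\hat F_l|^2=\sum_jV_j(F)\Pr[X_j=l].
\]
For $j\ge(4D+2)^2$ we have $\Pr[|X_j|\le D]\le(2D+1)/\sqrt j\le1/2$. Thus $V_{>k}(F)=o(1)$ for $k\ge(4D+2)^2$.

For $k=\lceil C/\varepsilon\rceil$ we conclude that $\E_\xi V_{>k}(f)\le\varepsilon/2$. There are at most $(n+1)^k$ Hermite coefficients of degree at most $k$, and we estimate each by an empirical mean. A normalized Hermite polynomial of degree at most $k$ has $L^4$ norm at most $3^{k/2}$, so the variance per example, averaged over $\xi$, is at most $3^kn^C$. With $n^{C/\varepsilon}$ examples, the total squared estimation error is at most $\varepsilon/2$. $\square$

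\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both parts use the following construction.

\begin{proposition}\label{prop:plant}
Let Assumptions~\ref{as:lip} and~\ref{as:nonlin} hold. There is a constant $c_2>0$ with the following property. Suppose that $\Gamma\le n^{1/(8H)}$ and $1\le\omega\le c_2\Gamma/\rho$, and let $u\in\R^n$ satisfy $|u|\le2$ and $\|u\|_\infty\le\rho/\sqrt n$. Then there are $\mu$ with $\|\mu\|_\infty\le\eta$ and a number $\Lambda>0$ such that, w.o.p.\ over $x$ and $\xi$,
\[
|f(x)/\Lambda-\cos(\omega\,u\cdot x)|\le C/\omega .
\]
\end{proposition}

\textit{Proof}. Put $t=u\cdot x$, so that $|t|\le\rho$ w.o.p., and put $\kappa=\rho\Gamma/K$. The hypotheses give $\Gamma\ge1$ and $K\ge n^{1/(2H)}\ge\Gamma^4$. Since $\Gamma/K=K^{H-1}/\sqrt n$, we have
\begin{equation}\label{eq:kappa}
\max(\rho/\sqrt n,\ \rho/K)\le\kappa\le\rho\,n^{-3/(8H)}\le\rho/\Gamma^3 .
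\end{equation}
Define the constants $\bar\sigma_1=\sqrt2$ and $\bar\sigma_{\ell+1}=(1+\chi(0,\bar\sigma_\ell))^{1/2}$.

\emph{Step 1: copying and averaging.} Let $A_1=\eta t/\rho$ and $A_1'=\eta$. In each layer $\ell<H$, form four groups of $q=\lfloor n/4\rfloor$ neurons. Give their neurons the conditional means $M_j^\ell=A_\ell,-A_\ell,A'_\ell,-A'_\ell$ respectively, and give the leftover neurons mean zero. Define
\[
A_{\ell+1}=\frac Kn\Big(\sum_{j\in\text{group }1}h^\ell_j-\sum_{j\in\text{group }2}h^\ell_j\Big),
\]
and define $A'_{\ell+1}$ in the same way from groups 3 and 4.

Any combination $aA_\ell+a'A'_\ell$ with $|a|,|a'|\le1$ is an admissible conditional mean in layer $\ell$. For $\ell=1$, it uses the weight means $a\eta\sqrt n\,u/\rho$ and the bias mean $a'\eta$. For $\ell>1$, it uses the weight means $\pm a\eta$ and $\pm a'\eta$ on disjoint groups.

By Assumption~\ref{as:nonlin}, $\partial_m\psi(0,\sigma)=\E[Z\phi(\sigma Z)]/\sigma>0$. Let $B_1=\eta$ and
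\[
B_{\ell+1}=\frac{2qK}n\,\partial_m\psi(0,\bar\sigma_\ell)\,B_\ell .
\]
Then $B_\ell=\Theta(\eta K^{\ell-1})$, and in particular $B_H=\Theta(\Gamma)$. We claim that w.o.p., for all $\ell\le H$,
\begin{equation}\label{eq:amp}
A_\ell=B_\ell\,(t/\rho+O(\kappa)),\qquad A'_\ell=B_\ell\,(1+O(\kappa)),\qquad S_\ell=\bar\sigma_\ell+O(\kappa).
\end{equation}
For $\ell=1$ this follows from the concentration of $\|x\|$. Suppose it holds for some $\ell<H$. Then $|A_\ell|,|A'_\ell|\le C\Gamma/K\le C\kappa$. The function $\partial_m\psi(m,\sigma)=\E\phi'(m+\sigma Z)$ is Lipschitz on $\sigma\ge1$, because $\phi'$ is bounded. Lemma~\ref{lem:layer}(iii), applied to the row that defines $A_{\ell+1}$, gives
\[
A_{\ell+1}=\frac{qK}n\big(\psi(A_\ell,S_\ell)-\psi(-A_\ell,S_\ell)\big)+O(\rho\eta)
=\frac{B_{\ell+1}}{B_\ell}A_\ell\,(1+O(\kappa))+O(\rho\eta).
\]
Here $\rho\eta/B_{\ell+1}\le C\rho/K\le C\kappa$, so the claim holds for $A_{\ell+1}$. The same argument applies to $A'_{\ell+1}$. The claim for $S_{\ell+1}$ follows from parts (i) and (iii) of Lemma~\ref{lem:layer}, by comparison with the state $(0,\bar\sigma_\ell)$.

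\emph{Step 2: a cosine from shifted neurons.} Let $\Psi=\psi(\cdot,\bar\sigma_H)$. The function $\Psi''$ is the convolution of $\phi''$ with a Gaussian density. Hence $\int(1+|v|)|\Psi''(v)|\,dv<\infty$, and the Fourier transform of $\Psi''$ is continuous and not identically zero. Fix constants $\lambda>0$, $r>0$ and $\vartheta$ with
\[
\int\Psi''(v)e^{-i\lambda v}\,dv=re^{i\vartheta}.
\]
Let $R=\omega\rho/\lambda$. For small $c_2$ we have $1\le R\le B_H/3$. Fix a smooth $J:\R\to[0,1]$ that equals one on $[-2,2]$ and zero outside $[-3,3]$. Put $w(b)=\cos(\lambda b-\vartheta)J(b/R)$. Its second and third derivatives are bounded by a constant $C_2$. For $|s|\le R$, two integrations by parts give
\[
\int w''(b)\Psi(s-b)\,db=\int w(s-v)\Psi''(v)\,dv=r\cos\lambda s+O(1/R),
\]
since the cutoff matters only when $|v|>R$.

Let $b_j=-3R+6Rj/n$ and $a_j=w''(b_j)/C_2\in[-1,1]$ for $j=1,\dots,n$. The first integrand is $O(R)$-Lipschitz on $[-3R,3R]$. Comparing the integral with its Riemann sum gives
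\begin{equation}\label{eq:cos}
\frac1n\sum_ja_j\Psi(s-b_j)=\frac r{6C_2R}\Big(\cos\lambda s+O\Big(\frac1R+\frac{R^3}n\Big)\Big)\qquad(|s|\le R).
\end{equation}

\emph{Step 3: the last hidden layer and the output.} Give neuron $j$ of layer $H$ the conditional mean $(RA_H-b_jA'_H)/B_H$. This is admissible because $3R\le B_H$. By \eqref{eq:amp}, it equals $s-b_j+O(R\kappa)$, where $s=Rt/\rho=\omega t/\lambda$ satisfies $|s|\le R$.

Give the output neuron the weight means $\eta a_j$ and the bias mean zero. W.o.p.\ we have $S_{H+1}=O(R)$, so the output noise is $O(\rho R)$. By Lemma~\ref{lem:layer},
\[
f(x)=\frac Kn\sum_ja_j\Psi(s-b_j)+O(KR\kappa+\rho\eta+\rho R).
\]
By \eqref{eq:kappa}, the error term is $O(KR\kappa)$. With $\Lambda=rK/(6C_2R)$, Eq.~\eqref{eq:cos} yields
\[
f(x)/\Lambda=\cos\omega t+O\big(1/R+R^3/n+R^2\kappa\big).
\]
Finally, $1/R\le C/\omega$. Since $R\le C\Gamma$, the other two terms are $O(\rho/\Gamma)=O(1/\omega)$. $\square$

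We also use an elementary bound. A Gaussian variable $Y$ of variance at least $1/4$ has bounded density modulo $2\pi$, so
\begin{equation}\label{eq:anti}
\Pr[|\cos Y|\le s]\le Cs\qquad(s>0).
\end{equation}

\textit{Proof of part (a)}. Decreasing $\eta$ only shrinks the set of instances, so we may assume $\Gamma=n^\delta$ with $\delta\le1/(8H)$. Given CLWE samples in dimension $N$, let $n=\lceil N^{1/\delta}\rceil$ and $\omega=\sqrt{8\pi N}$. Then $\Gamma\ge N$, and so $\omega\le c_2\Gamma/\rho$.

Draw one uniform orthogonal $n\times n$ matrix $U$. Convert each sample $(a,z)$ into
\[
x=U(a,a'),\qquad y=\sign\cos z,
\]
with a fresh $a'\sim\mathcal N(0,I_{n-N})$. The input $x$ is exactly standard Gaussian. Run the learner on these examples, within its time bound, and accept if its hypothesis labels one further example correctly.

In the null case, $y$ is uniform and independent of $x$. We then accept with probability at most $1/2$.

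In the planted case, $z=\omega\,u\cdot x+e \bmod 2\pi$, where $u=U(v,0)$ is a uniform unit vector. With probability $1-o(1)$ it satisfies $\|u\|_\infty\le\rho/\sqrt n$. Fix such a $u$, and take $\mu$ from Proposition~\ref{prop:plant}. Since $|e|\le\rho/N$ w.o.p., we have w.o.p.
\begin{equation}\label{eq:close}
|f(x)/\Lambda-\cos z|\le C/\sqrt N .
\end{equation}
By \eqref{eq:anti}, the examples form an instance with $\OPT\le C/\sqrt N\le n^{-\delta/3}$. The network appears only in the analysis, and the reduction never has to construct it. A learner with $\err\le0.49$ on such instances makes us accept with probability at least $0.51-o(1)$. This contradicts Assumption~\ref{as:clwe}. $\square$

\textit{Proof of part (b)}. Let $\omega=c_2\Gamma/\rho$, so that $\omega\to\infty$ and $\omega^2=o(n)$. Draw $u\sim\mathcal N(0,I_n/n)$ and use the labels $y=G_u(x):=\sign\cos(\omega\,u\cdot x)$. With probability $1-o(1)$, we have $1/2\le|u|\le2$ and $\|u\|_\infty\le\rho/\sqrt n$. For such $u$, Proposition~\ref{prop:plant} and \eqref{eq:anti} show that these labels form an instance with $\OPT\le C/\omega$.

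Let $x,x'$ be independent inputs. Given them, $(u\cdot x,u\cdot x')$ is a centered Gaussian vector. Its covariance is at least $I/2$, except with probability $Ce^{-cn}$ over the inputs. The Fourier coefficients of $\sign\cos$ have modulus at most one and vanish at even frequencies. Outside the exceptional event, Parseval's identity on the torus gives
\[
|\E_uG_u(x)G_u(x')|\le\Big(\sum_{j\text{ odd}}e^{-\omega^2j^2/4}\Big)^2\le Ce^{-\omega^2/2}.
\]
Expanding the square, we obtain for every fixed $q_1:\R^n\to[-1,1]$
\begin{equation}\label{eq:var}
\E_u\big(\E_xq_1(x)G_u(x)\big)^2\le Ce^{-\omega^2/2}.
\end{equation}

Let $Q=e^{\omega^2/10}$, and fix the randomness of the learner. Write each query as $q_0(x)+yq_1(x)$ with $|q_1|\le1$, and consider the run in which each answer is $\E q_0$. The queries and the final hypothesis of this run do not depend on $u$. Apply \eqref{eq:var} and Markov's inequality to each of them. Except with probability $C(Q+1)Q^2e^{-\omega^2/2}=o(1)$ over $u$, all answers are valid at tolerance $1/Q$, and the hypothesis has correlation at most $1/Q$ with $G_u$. Averaging over the randomness of the learner, some admissible $u$ gives $\err\ge\frac12-o(1)$. $\square$

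\subsection{Replacing Wrong Labels by Deletions}\label{app:delete}

Theorem~\ref{thm:lower}(a) also holds with exact labels, if the input law may differ from the Gaussian by $n^{-c}$ in total variation. In the reduction, discard every sample with $|\cos z|\le N^{-1/4}$.

In the planted case, \eqref{eq:anti} shows that this removes a fraction $O(N^{-1/4})$ of the samples. The retained inputs are therefore within $O(N^{-1/4})$ of Gaussian in total variation, and their law does not depend on $\xi$. By \eqref{eq:close}, w.o.p.\ all of the polynomially many retained examples satisfy $y=\sign f(x)$. In the null case, the retained labels are still uniform and independent of the inputs. The same test then distinguishes the two cases. $\square$

\end{document}
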